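# The Order of Terms in Deductive Systems for Logic Programs with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fandinno and Lifschitz have proposed a deductive system, $HT_\#$, for proving strong equivalence of logic programs with the counting aggregate. Its axioms count a set by following a total order on terms, and the choice of that order is left open. This paper asks whether the choice affects what can be proved. For safe programs that do not refer to the order of symbolic terms, it does not. Without safety it does: we exhibit two programs that are strongly equivalent under every order, and characterize the orders under which $HT_\#$ proves their equivalence. We also characterize the orders under which $HT_\#$ is complete for programs without aggregates. For programs with aggregates it is incomplete under every order, even for safe programs with at most one aggregate atom.

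## 1 Introduction

A part of an answer set program can be replaced by a strongly equivalent group of rules without changing the stable models of the whole (Lifschitz, Pearce and Valverde 2001). One way to justify such a replacement is to translate both groups into first-order sentences and prove them equivalent. For mini-GRINGO with counting (MGC), a suitable translation $\tau^*$ was defined by Lifschitz (2022), and a deductive system $HT_\#$ by Fandinno and Lifschitz (2025).

In $HT_\#$, a set has at least $N$ elements if one of them starts an increasing sequence of $N$ members of the set. "Increasing" refers to a total order on precomputed terms, which is almost arbitrary outside the numerals. Thus there is one system $HT_\#(<)$ for every order $<$. The meaning of many programs has nothing to do with this order. An example is the rule

$$q(Y)\leftarrow \mathit{count}\{X: p(X)\land X\neq a\}=Y. \tag{1}$$

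Proofs about such rules use the order nevertheless. Can the existence of a proof depend on which order was chosen?

After the review in Section 2, we show in Section 3 that the answer is no for safe programs of this kind. In Section 4 we use this fact to obtain two safe, strongly equivalent programs whose equivalence is not provable under any order. They differ by one constraint, which expresses Ramsey's theorem for triangles. This settles the completeness question raised in the conclusion of Fandinno and Lifschitz (2025).

For unsafe programs the answer is yes. Section 5 presents two programs that are strongly equivalent under every order. Their equivalence is provable exactly when the terms above the numerals, or those below, contain a definable nonempty discrete set that lacks an endpoint. In Section 6, a local form of this condition characterizes the orders under which $HT_\#$ is complete for all programs without aggregates, safe or not. The lexicographic order on strings is one of them, and a dense order is not.

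Two earlier results on programs without aggregates are closely related. Lifschitz (2021) showed that his system *HTA*, which has no induction for program predicates, is incomplete, and asked whether induction or similar additions would make it complete. Fandinno and Lifschitz (2023) obtained completeness using rules with infinitely many premises. Independence from an auxiliary order is also studied in finite model theory (Libkin 2004, Chapter 5), where the issue is definability rather than provability.

Appendix A reviews the known facts that we use, and Appendix B contains the proofs. Their main ingredients are a generic coloring over a nonstandard model of arithmetic and a structure lemma for linear orders.

## 2 Background

The definitions in this section follow Fandinno and Lifschitz (2025).

### 2.1 Programs and orders

We fix a countable set of *precomputed terms*. It consists of the numerals, which we identify with integers, and infinitely many other terms, which we call *symbols*. A total order on this set is *admissible* if the numerals form a convex subset and are ordered as usual.

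*Terms* are built from precomputed terms and variables using the operation symbols $|\ |,\ +,\ -,\ \times,\ /,\ \backslash$ and $..$ (interval). A *literal* is an atom $p(\mathbf t)$ preceded by at most two occurrences of *not*. A *comparison* joins two terms by one of $=,\neq,<,>,\le,\ge$. *Aggregate atoms* have the forms

$$\mathit{count}\{\mathbf X:\mathbf L\}\ge t,\qquad \mathit{count}\{\mathbf X:\mathbf L\}\le t,$$

where $\mathbf L$ is a conjunction of literals and comparisons containing the variables $\mathbf X$, and the *bound* $t$ contains no intervals. The conjunction of these two atoms is written $\mathit{count}\{\mathbf X:\mathbf L\}=t$.

The body of a *rule* is a conjunction of literals, comparisons and aggregate atoms. Its head is an atom, an atom in braces, or empty. A variable is *local* if it occurs only within aggregate elements $\mathbf X:\mathbf L$, and *global* otherwise. A *program* is a finite set of rules in which the members of every tuple $\mathbf X$ are local.

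### 2.2 Representing rules by formulas

The signature $\sigma_0$ has the sort *general* and its subsort *integer*. It includes the precomputed terms, the integer operations $|\ |,+,-,\times$, the comparison symbols, and predicate symbols $p/n$. We call a formula over $\sigma_0$ *built-in* if it contains no symbols $p/n$.

The built-in formula $\mathit{val}_t(Z)$ says that $Z$ is a value of $t$. If $t$ is a precomputed term or a variable, it is $Z=t$. If $t$ is formed from $t_1$ and $t_2$ by an operation, it has the form

$$\exists I_1I_2\dots(\mathit{val}_{t_1}(I_1)\land \mathit{val}_{t_2}(I_2)\land G),$$

and similarly for $|t_1|$. Here the quantified variables are integer variables. The formula $G$ is built by $\land$ and $\lor$ from comparisons of integer terms and equations between $Z$ and integer terms, and it implies that $Z$ is an integer.

The translation $\tau^B$ turns $p(\mathbf t)$ into $\exists\mathbf Z(\mathit{val}_{\mathbf t}(\mathbf Z)\land p(\mathbf Z))$, with one $\neg$ in front of $p(\mathbf Z)$ for each *not*. Comparisons are treated in the same way as atoms. The aggregate atom $\mathit{count}\{\mathbf X:\mathbf L\}\ge t$ is represented by

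$$\exists Z(\mathit{val}_t(Z)\land \mathit{Atleast}^{\mathbf X;\mathbf V}_F(\mathbf V,Z)).$$

Here $\mathbf V$ lists the global variables of $\mathbf L$, and $F$ is $\tau^B\mathbf L$ with the local variables other than $\mathbf X$ quantified existentially. For $\le$, *Atmost* replaces *Atleast*. We drop the superscripts from now on.

For a rule $R$ with the head $p(\mathbf t)$ and the translated body $B$, the sentence $\tau^*R$ is the universal closure of $B\land\mathit{val}_{\mathbf t}(\mathbf Z)\to p(\mathbf Z)$. For the head $\{p(\mathbf t)\}$ the consequent is $p(\mathbf Z)\lor\neg p(\mathbf Z)$. For the empty head, $\tau^*R$ is the closure of $\neg B$. A program is translated into the conjunction of the translations of its rules.

### 2.3 Deductive system $HT_\#$

The signature $\sigma_2$ adds predicate symbols $\mathit{Atleast}_F$, $\mathit{Atmost}_F$ and $\mathit{Start}_F$ for the formulas $F$ over $\sigma_0$. The axioms $D_0$ are the universal closures of

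$$
\begin{aligned}
&N\le 0\to \mathit{Start}_F(\mathbf X,\mathbf V,N),\qquad \mathit{Start}_F(\mathbf X,\mathbf V,1)\leftrightarrow F,\\
&N>0\to\big(\mathit{Start}_F(\mathbf X,\mathbf V,N+1)\leftrightarrow F\land\exists\mathbf U(\mathbf X<\mathbf U\land \mathit{Start}_F(\mathbf U,\mathbf V,N))\big),
\end{aligned}
$$

where $N$ is an integer variable and tuples are compared lexicographically. The axioms $D_1$ are the closures of

$$
\begin{aligned}
\mathit{Atleast}_F(\mathbf V,Y)&\leftrightarrow\exists\mathbf XN(\mathit{Start}_F(\mathbf X,\mathbf V,N)\land N\ge Y),\\
\mathit{Atmost}_F(\mathbf V,Y)&\leftrightarrow\forall\mathbf XN(\mathit{Start}_F(\mathbf X,\mathbf V,N)\to N\le Y).
\end{aligned}
$$

By *Ind* we denote induction on the nonnegative integers for all formulas over $\sigma_2$. The set $\mathit{Std}(<)$ consists of the built-in sentences true in the *standard structure*: the precomputed terms with ordinary arithmetic and the order $<$.

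The system $HT_\#(<)$ is intuitionistic logic with equality, extended by the schemas $F\lor(F\to G)\lor\neg G$ and $\exists X(F\to\forall XF)$ and by the axioms $\mathit{Std}(<)$, *Ind*, $D_0$ and $D_1$. Programs $\Pi_1,\Pi_2$ are *provably equivalent under* $<$ if this system proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$. Provably equivalent programs are strongly equivalent (Fandinno and Lifschitz 2025, Theorem 1).

## 3 Safe programs

Call a term *numeric* if it is a numeral or contains an operation symbol. All values of such a term are numerals. A program is *order-free* if

- in each of its comparisons with $<,>,\le$ or $\ge$, both terms are numeric, and
- each of its aggregate atoms has a numeric bound or belongs to a pair $\mathit{count}\{\mathbf X:\mathbf L\}=t$.

The meaning of an order-free program is the same under all admissible orders. (A pair $\mathit{count}\{\mathbf X:\mathbf L\}=t$ is false if the value of $t$ is a symbol, wherever that symbol is placed.)

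A variable $X$ is *restricted* by a conjunction if one of its conjunctive terms is

- an atom containing $X$, or
- a literal or comparison in which $X$ occurs within a numeric term, or
- an aggregate atom whose bound contains $X$, or
- an equality between $X$ and a term that is not a variable or is a restricted variable.

The last clause is understood recursively. A program is *safe* if, in each of its rules, the body restricts all global variables, and in every aggregate element $\mathbf X:\mathbf L$ the conjunction $\mathbf L$ restricts all local variables occurring in it. Rule (1) is safe and order-free.

**Theorem 1.** *If two safe order-free programs are provably equivalent under one admissible order, then they are provably equivalent under all admissible orders.*

The proof is given in Appendix B.2.

## 4 An example of unprovable equivalence

Let $T$ be the program

$$
\begin{aligned}
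\mathit{try}(X,Y,|U|)&\leftarrow \mathit{colors}(U)\land v(X)\land v(Y)\land X\ne Y,\\
\{c(X,Y,U)\}&\leftarrow \mathit{try}(X,Y,U),\\
\mathit{try}(X,Y,U-1)&\leftarrow \mathit{try}(X,Y,U)\land \mathit{not}\ c(X,Y,U),\\
&\leftarrow \mathit{try}(X,Y,0),\\
&\leftarrow c(X,Y,U)\land c(Y,Z,U)\land c(X,Z,U).
\end{aligned}
$$

Given $\mathit{colors}(n)$ with $n\ge0$, it assigns to every pair of distinct vertices a color from $1,\dots,n$, and it prohibits monochromatic triangles. Define

$$r(0)=2,\qquad r(n+1)=(n+1)\,r(n)+1.$$

No such coloring exists on $r(n)$ vertices (compare Greenwood and Gleason 1955). For the induction step, note that among $r(n+1)$ vertices, any one vertex is joined to $r(n)$ others by edges of one color, and that color cannot occur among those others.

Let $\Gamma_1$ be $T$ together with rules that compute $r$:

$$
\begin{aligned}
&\mathit{bound}(0,2),\\
&\mathit{bound}(U+1,(U+1)\times W+1)\leftarrow \mathit{bound}(U,W),\\
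&\leftarrow \mathit{bound}(U,W)\land \mathit{bound}(U,Z)\land W\ne Z.
\end{aligned}
$$

Let $\Gamma_2$ be $\Gamma_1$ together with the constraint

$$\leftarrow \mathit{colors}(U)\land \mathit{bound}(|U|,W)\land \mathit{count}\{X:v(X)\}\ge W+0. \tag{2}$$

Both programs are safe and order-free.

**Theorem 2.** *Under every admissible order,*

*(a) $\Gamma_1$ and $\Gamma_2$ are strongly equivalent;*

*(b) they are not provably equivalent;*

*(c) they become provably equivalent if $\ge$ in (2) is replaced by $=$.*

The proof is given in Appendix B.4. Thus $HT_\#$ proves that exactly $r(n)$ vertices are too many, but not that at least $r(n)$ vertices are too many. It can enumerate a set whose size is a number. It cannot always select a given number of elements from an infinite set.

## 5 Unsafe programs

Let $\Lambda_1$ be $T$ together with the rule

$$v(X)\leftarrow \mathit{count}\{Y: Y=X+0\}\le 0, \tag{3}$$

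which makes every symbol a vertex. Let $\Lambda_2$ be $\Lambda_1$ together with

$$\leftarrow \mathit{colors}(U+0). \tag{4}$$

These programs are order-free, but rule (3) is unsafe.

A linear order is *discrete* if every element other than the greatest has an immediate successor, and every element other than the least has an immediate predecessor. A *ray* of a linear order $J$ is a nonempty subset that

- is first-order definable in $(J,<)$, possibly with parameters,
- is discrete in the induced order, and
- lacks a least or a greatest element.

As usual, $\omega,\omega^*,\zeta,\eta$ denote the order types of the positive integers, the negative integers, all integers, and the rationals. The order $\omega$ is a ray of itself, whereas $\eta$ and $\omega+\omega^*$ have no rays. A ray need not be convex. For instance, in $\eta+2+\eta+2+\cdots$ the elements that have an immediate successor form a ray.

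The two *sides* of an admissible order are the set of symbols below the numerals and the set of symbols above them.

**Theorem 3.** *The programs $\Lambda_1$ and $\Lambda_2$ are strongly equivalent under every admissible order. They are provably equivalent under $<$ iff at least one side of $<$ has a ray.*

The proof is given in Appendix B.6. In particular, safety cannot be dropped from Theorem 1.

## 6 Programs without aggregates

In this section programs may be unsafe and may contain arbitrary comparisons.

A *symbolic interval* is an open interval that contains no numerals and whose endpoints are symbols or $\pm\infty$. An admissible order *has uniform rays* if the following holds for every $a$ that is a symbol or $\pm\infty$. There is a finite set $\Delta_a$ of formulas in the language of order such that, in every infinite symbolic interval with the endpoint $a$, some member of $\Delta_a$ defines a ray for suitable values of its parameters.

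**Theorem 4.** *For any admissible order $<$, the following conditions are equivalent:*

*(i) any two programs without aggregates that are strongly equivalent under $<$ are provably equivalent under $<$;*

*(ii) the order $<$ has uniform rays.*

The proof is given in Appendix B.7. Although these programs do not count, the proof uses the counting axioms, because they allow $HT_\#$ to number the elements of a ray.

The table illustrates Theorems 3 and 4 for orders with all symbols above the numerals.

| Order of the symbols | $\Lambda_1,\Lambda_2$ provably equivalent | Complete without aggregates |
|---|---|---|
| a well-order | yes | yes |
| nonempty strings of letters, lexicographically | yes | yes |
| $\omega+\eta$ | yes | no |
| $\eta$, or $\omega+\omega^*$ | no | no |

In the first two cases, every infinite symbolic interval has a least element $z$, and the formula "$[z,x]$ is discrete" defines a ray in it. Indeed, this formula is satisfied by $z$ and its iterated successors. For any larger $x$, some element of $(z,x]$ has no immediate predecessor.

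## 7 Conclusion

The order used by the counting axioms does not affect provable equivalence of safe order-free programs. It does matter for unsafe programs, and it determines whether $HT_\#$ is complete for programs without aggregates. No choice of the order makes $HT_\#$ complete for all of MGC.

Theorem 3 concerns one pair of programs. We do not know how many different relations of provable equivalence between order-free programs arise as the order varies. Nor do we know whether Theorem 4 remains true without the axioms $D_0$ and $D_1$.

## Appendix A: Review

### A.1 HT-interpretations

An *HT-interpretation* is a Kripke model with two worlds, *here* and *there*. The worlds share their domains and the meaning of the built-in symbols, and every atom true here is true there. We say that it is a *model* if it satisfies *Std*, *Ind*, $D_0$ and $D_1$. It is *standard* if its built-in part is the standard structure and *Atleast* and *Atmost* have their intended meanings. A constraint is satisfied iff it is true in the there-world.

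We use two results (Fandinno and Lifschitz 2023, Theorem 2; 2025, Theorem 4 and Appendices B.3–B.5).

**(H1)** The logic underlying $HT_\#$ is sound for HT-interpretations, and a sentence is provable in $HT_\#$ iff all models satisfy it.

**(H2)** Programs $\Pi_1,\Pi_2$ are strongly equivalent iff $\tau^*\Pi_1$ and $\tau^*\Pi_2$ are satisfied by the same standard HT-interpretations.

### A.2 Linear orders

In this subsection orders are countable, possibly finite or empty. We write $J\equiv_kJ'$ if $J$ and $J'$ satisfy the same sentences of quantifier rank at most $k$. There are finitely many classes of $\equiv_k$, called *$k$-types*, and each is defined by a sentence.

The *shuffle* of nonempty orders $J_1,\dots,J_m$ is a sum, indexed by the rationals, of copies of $J_1,\dots,J_m$ in which each of them occurs densely. It is unique up to isomorphism. Hence a nonempty countable sum of copies of a shuffle is isomorphic to that shuffle.

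For (L1)–(L3), see Rosenstein (1982).

**(L1)** The $k$-type of a sum is unchanged if the summands are replaced by $\equiv_k$-equivalent orders. It is also unchanged if the index order, colored by the $k$-types of the summands, is replaced by a $\equiv_k$-equivalent colored order.

**(L2)** Discrete orders with both endpoints and at least $2^k$ elements are $\equiv_k$-equivalent to each other.

**(L3)** A finitely colored dense order with at least two points has a nonempty open interval in which every color that occurs is dense.

**(L4)** Every finitely colored order is $\equiv_k$-equivalent to an arithmetically definable one. This follows from the arithmetized completeness theorem (Kleene 1952).

For a finite set $C$ of symbols, a *gap of* $C$ is a maximal nonempty convex set of precomputed terms that contains no numerals and no members of $C$.

**(L5)** Let $\Sigma\subseteq\mathit{Std}$ consist of sentences of quantifier rank at most $k$ whose symbols belong to $C$. Then $\Sigma$ remains true if the gaps of $C$ are replaced by $\equiv_k$-equivalent orders.

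To see this, play the Ehrenfeucht–Fraïssé game by copying moves on the numerals and on $C$, and by using the given strategies within the gaps.

**(L6)** An infinite order whose finite convex subsets have bounded size has a convex subset that is a shuffle of finite orders.

Indeed, its maximal finite convex subsets partition it and are densely ordered, so that (L3) applies.

Two kinds of orders are easily seen to have no rays. One is discrete orders with both endpoints, since by (L2) they satisfy every sentence true in all finite orders. The other is open intervals of a shuffle of finite orders. These are $\omega$-categorical, whereas a ray would give infinitely many elements definable from finitely many parameters.

### A.3 Finite monoids

Elements of a monoid are *$\mathcal J$-equivalent* if each is a factor of the other. The $k$-types form a finite monoid under addition of orders, which we write multiplicatively. By (L1) and (L2), it is aperiodic: $s^n=s^{n+1}$ for large $n$. Every finite aperiodic monoid has the following properties (Pin 1986).

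**(M1)** If $st$, $t$ and $tu$ are $\mathcal J$-equivalent, then $stu$ is $\mathcal J$-equivalent to them.

**(M2)** If $e$ is idempotent and $epe$ is $\mathcal J$-equivalent to $e$, then $epe=e$.

**(M3)** If idempotents $e,e'$ are $\mathcal J$-equivalent, then $e=ab$ and $e'=ba$ for some $a,b$.

## Appendix B: Proofs

### B.1 Counting in models of $HT_\#$

An HT-interpretation can be viewed as a classical structure with two copies of each predicate that is not built-in, one for each world. "Definable" means first-order definable with parameters in that structure. The integer domain is denoted by $M$.

**Lemma 1.** *In a model, induction holds for all definable subsets of $M$. Conversely, an HT-interpretation with this property satisfies Ind.*

*Proof.* The first claim is immediate if the two worlds coincide. Otherwise, take an atom $q$, with parameters, that is true there but not here. We use a variant of the translation of Friedman (1978).

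For a classical formula $\varphi$ built with $\land,\neg,\forall$, define $\varphi^q$ as follows. Replace the here-copy of an atom $A$, and any built-in atom $A$, by $A\lor q$. Replace the there-copy of $A$ by $\neg\neg A\lor q$. Translate $\neg\psi$ as $\psi^q\to q$, and leave $\land$ and $\forall$ unchanged. By induction on $\varphi$, the formula $\varphi^q$ is always true there, and it is true here iff $\varphi$ holds. The instance of *Ind* for $\varphi^q$ therefore gives induction for $\varphi$.

For the converse, apply induction to the truth sets of a formula in each of the two worlds. ∎

As usual, it follows that every bounded definable subset of $M$ in a model is coded by an element of $M$.

Call an HT-interpretation of $\sigma_0$ *regular* if $M$ is elementarily equivalent to the integers, and the comparison symbols describe a linear order that extends the order of $M$ and in which $M$ is convex. For a formula $F(\mathbf X,\mathbf V)$ over $\sigma_0$ and a world $w$, let $F_w(\mathbf v)$ be the set of tuples $\mathbf x$ such that $F(\mathbf x,\mathbf v)$ is true in $w$. Sets of this form are *$\sigma_0$-sets*.

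A *size function* assigns to every $\sigma_0$-set $P$ a value $|P|$, which is a nonnegative element of $M$ or $\infty$, so that

- **(S1)** $|\emptyset|=0$;
- **(S2)** if $P\subseteq P'$ then $|P|\le|P'|$;
- **(S3)** if $a\in P$ then $|P|=|P\setminus\{a\}|+1$, where $\infty+1=\infty$;
- **(S4)** induction holds for all sets definable with the help of the relations $|F_w(\mathbf v)|\ge n$.

Write $P_{\ge x}$ for the set of members of $P$ that are lexicographically at least $x$, and similarly $P_{>x}$. Every size function has the following property:

$$\text{if } |P|\ge n\ge1,\text{ then } |P_{\ge x}|\ge n\text{ for some }x\in P. \tag{5}$$

This is proved by induction on $n\in M$. The basis follows from (S1) and (S3). Assume $|P|\ge n+1$, and take $x\in P$ with $|P_{\ge x}|\ge n$. If $x$ is least in $P$, then $P_{\ge x}=P$. Otherwise $|P_{\ge y}|\ge n+1$ for any $y<x$ in $P$, by (S2) and (S3).

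**Lemma 2.** *(a) Every model has a size function such that, for all $n\in M$,*

$$
\begin{aligned}
\mathit{Atleast}_F(\mathbf v,n)\text{ is true in }w&\iff |F_w(\mathbf v)|\ge n,\\
\mathit{Atmost}_F(\mathbf v,n)\text{ is true in }w&\iff |F_{\rm there}(\mathbf v)|\le n.
\end{aligned}\tag{6}
$$

*It is invariant under definable bijections that preserve the lexicographic order.*

*(b) A regular HT-interpretation of $\sigma_0$ with a size function can be expanded to $\sigma_2$ so that Ind, $D_0$, $D_1$ and (6) hold.*

*Proof.* (a) For $P=F_w(\mathbf v)$, let $S_P(x,n)$ mean that $\mathit{Start}_F(x,\mathbf v,n)$ is true in $w$. Suppose that $f:P\to P'$ is definable and strictly increasing. By $D_0$ and Lemma 1, induction on $n$ shows that $S_P(x,n)$ implies $S_{P'}(f(x),n)$ for $x\in P$. In particular, $S_P$ depends only on the set $P$.

Say that $P$ *reaches* $n$ if $S_P(x,n)$ for some $x$. Every $P$ reaches 0, and a set that reaches $n+1$ reaches $n$. By Lemma 1, either $P$ reaches all $n$, or it reaches exactly the numbers up to some greatest one. Let $|P|$ be $\infty$ in the first case and that number in the second. Invariance, (S1), (S2) and (S4) follow, and (6) follows from $D_1$.

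Property (S3) generalizes the example in Section 4 of Fandinno and Lifschitz (2025). Let $a\in P$, $P'=P\setminus\{a\}$ and $n\ge1$. By induction, $S_P(x,n)\iff S_{P'}(x,n)$ for all $x>a$. Hence

$$\exists u\ge a\;S_P(u,n+1)\iff\exists u>a\;S_P(u,n)\iff\exists u\ge a\;S_{P'}(u,n). \tag{7}$$

Next we show by induction that

$$S_P(x,n+1)\iff S_{P'}(x,n)\qquad\text{for all }x<a. \tag{8}$$

For $n=1$, both sides say that $x\in P$. For the step, expand both sides by $D_0$. Then use the induction hypothesis for witnesses below $a$, and (7) for the other witnesses.

By (7) and (8), $P$ reaches $n+1$ iff $P'$ reaches $n$. Since $P$ reaches 1, (S3) follows.

(b) With $P=F_w(\mathbf v)$, make $\mathit{Start}_F(x,\mathbf v,n)$ true in $w$ iff $n\le0$, or $x\in P$ and $|P_{\ge x}|\ge n$. By (S2), truth here implies truth there. The first two axioms of $D_0$ are clear. For $x\in P$ and $n>0$, by (S3), (S2) and (5),

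$$|P_{\ge x}|\ge n+1\iff|P_{>x}|\ge n\iff|P_{\ge u}|\ge n\text{ for some }u\in P_{>x}.$$

This gives the third axiom. Interpret *Atleast* and *Atmost* by the right-hand sides of $D_1$. Then (6) follows from (5) and (S2), and *Ind* follows from (S4) and Lemma 1. ∎

**Lemma 3.** *In a model, let $P$ be a set of elements defined by a built-in formula with parameters. If $P$ is nonempty, is discrete, and lacks an endpoint, then for every $n\in M$ there is a definable strictly increasing map from $[1,n]$ to $P$.*

*Proof.* Suppose that $P$ has no greatest element. Fix $a\in P$, and put $g(x)=|P\cap[a,x)|$ for $x\in P_{\ge a}$. Then $g(a)=0$, and passing to the successor in $P$ adds 1 to $g$. By induction, $g$ takes every nonnegative value in $M$. Since $x<y$ implies $g(y)\ge g(x)+1$, it takes each of these values once, and its inverse on them is strictly increasing.

If $P$ has no least element, argue symmetrically and reverse $[1,n]$. ∎

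**Lemma 4.** *Let an HT-interpretation satisfy $\tau^*T$, and let $\mathit{colors}(u)$ be true there for an integer $u$. Let $V$ be the extent of $v$ there. If the interpretation is standard, then $V$ has fewer than $r(|u|)$ elements. If it is a model, then there is no definable injection from $[1,r(|u|)]$ to $V$.*

*Proof.* We reason in the there-world. Suppose that $i\mapsto x_i$ is an injection from $[1,r(|u|)]$ to $V$, definable in the case of a model. For $i<j$ there is an $m\in[1,|u|]$ with $c(x_i,x_j,m)$, since otherwise induction would give $\mathit{try}(x_i,x_j,0)$. Color $\{i,j\}$ by the least such $m$.

This coloring is coded in $M$. The Ramsey bound from Section 4 is a true arithmetical sentence, so it holds in $M$. Thus some $i<j<l$ form a monochromatic triangle, contrary to the last rule of $T$. ∎

### B.2 Proof of Theorem 1

Let $\Pi_1,\Pi_2$ be safe and order-free, and take a proof of $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ in $HT_\#(<')$. Let $\Sigma$ be the finite part of $\mathit{Std}(<')$ that it uses, and let $k$ bound the quantifier rank of $\Sigma$. Let $C$ be the set of symbols occurring in $\Sigma$ or in the programs. By (H1), it suffices to show that every model $\mathfrak M$ of $HT_\#(<)$ satisfies the equivalence.

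*Part 1: Simulating one order in the other.* Let $I$ be the set of symbols outside $C$, ordered by $<$. Some gap $G$ of $C$ with respect to $<'$ is infinite. We claim that

$$G\equiv_k G_0+\sum_{i\in I}B+G_1$$

for some arithmetically definable orders $G_0,G_1$ and $B\ne\emptyset$.

If $G$ has a finite convex subset with at least $2^k$ elements, then by (L2) that subset can be replaced by $\omega+\sum_{i\in I}\zeta+\omega^*$. Otherwise, (L6) gives a convex subset $B$ that is a shuffle of finite orders, and $B\cong\sum_{i\in I}B$. In both cases, apply (L4) to the two remaining parts.

Replace $G$ by this sum, and replace the other gaps by $\equiv_k$-equivalent arithmetically definable orders. By (L5), the resulting structure satisfies $\Sigma$. We may assume that $B$ is a set of natural numbers containing 0. Represent the elements of the structure by pairs:

- a numeral or a member $x$ of $C$ by $(x,0)$;
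- the element $b$ of the $i$-th copy of $B$ by $(i,b)$;
- the remaining elements by pairs $(0,n)$ with $n>0$.

Every pair $\iota(x)=(x,0)$ is used. Interpret each constant $t$ as $\iota(t)$.

This structure is defined by built-in formulas in the standard structure for $<$. The sentences saying that these formulas define a structure with the properties just listed belong to $\mathit{Std}(<)$. Hence the same formulas define such a structure in $\mathfrak M$. Its integers are the elements of $\iota(M)$, which we identify with $M$.

Extend it to a regular HT-interpretation $\mathfrak A$ of $\sigma_0$. In each world, $p(\iota\mathbf x)$ has the truth value that $p(\mathbf x)$ has in $\mathfrak M$, and all other atoms with the predicate $p$ are false.

Every $\sigma_0$-set of $m$-tuples in $\mathfrak A$ is a $\sigma_0$-set of $2m$-tuples in $\mathfrak M$, uniformly in its parameters. Thus the size function of $\mathfrak M$ gives a size function for $\mathfrak A$. Since $\iota$ preserves the lexicographic order of $\mathfrak M$, Lemma 2(a) gives $|\iota P|=|P|$. Expand $\mathfrak A$ by Lemma 2(b). The expansion satisfies all axioms used in the proof, so it satisfies $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$.

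*Part 2: The programs do not notice the new elements.* It remains to check that, for every rule $R$ of either program, $\tau^*R$ has the same truth value in $\mathfrak A$ and in $\mathfrak M$, in each world. We make two observations.

First, let $s$ be an assignment in $\mathfrak M$. The values of a term under $\iota\circ s$ are the images of its values under $s$. Hence every literal or comparison of $R$ has the same truth value under these two assignments, because $R$ applies the order only to integers.

Second, if the body of $R$, or a conjunction $\mathbf L$ in it, is true in a world of $\mathfrak A$, then the variables it restricts have values in the range of $\iota$. This is immediate from the definitions, except for a variable $X$ in a pair $\mathit{count}\{\dots\}=X$. In that case $D_0$ and $D_1$ give $0\le X\le n$ for some $n\in M$, so that $X\in M$.

Now assign to the global variables of $R$ values in the range of $\iota$. By safety and the two observations, the set counted by an aggregate element in $\mathfrak A$ is $\iota P$, where $P$ is the set that it counts in $\mathfrak M$. By (6), aggregate atoms with integer bounds have the same truth values in both interpretations. Pairs $\mathit{count}\{\dots\}=t$ with a non-integer bound are false in both. So the bodies agree, and by the first observation the heads agree too.

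Any other assignment of the global variables makes the body false in both worlds of $\mathfrak A$. ∎

### B.3 A generic coloring

The construction below is a form of Fraïssé's method (see Hodges 1993).

Let $M$ be a countable proper elementary extension of the ordered ring of integers, and let $\nu\in M$ be greater than all standard integers. We construct a countable linear order $Q$, a labeling $\ell:Q\to M$, and a symmetric coloring $\chi$ of pairs of distinct elements of $Q$ by elements of $[1,\nu]$. The coloring has no monochromatic triangles, and it has the following extension property.

**(E)** Let $A\subseteq Q$ be finite. Let $f:A\to[1,\nu]$ be such that $f(a)=f(b)=\chi(a,b)$ holds for no distinct $a,b\in A$. For every cut of $A$ and every $m\in M$, infinitely many $q\in Q\setminus A$ lie in that cut and satisfy $\ell(q)=m$ and $\chi(q,a)=f(a)$ for all $a\in A$.

Build $Q$ one point at a time, treating each of the countably many requests infinitely often. Join the new point to the existing points outside $A$ by colors that differ from each other and from the values of $f$. This is possible because $[1,\nu]$ is infinite, and it creates no monochromatic triangles.

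Let $\mathfrak G$ be the resulting structure on the disjoint union $M\cup Q$. Let $\mathfrak G_0$ be the structure, without a coloring, that consists of the standard integers, a separate copy $Q_0$ of the ordered set of rationals, and a labeling $\ell:Q_0\to\mathbb Z$ that takes every value densely.

**Lemma 5.** *(a) Every subset of $M^n$ definable in $\mathfrak G$ is definable in $M$.*

*(b) For every tuple from $Q_0$ there is a tuple from $Q$ that satisfies the same formulas without $\chi$.*

*(c) Every regular classical interpretation of $\sigma_0$ that is definable in $\mathfrak G$ on a set of tuples, with the integers $M$, has a size function. If $P$ is infinite and all its coordinates lie in $Q$, then $|P|=\infty$.*

Here a classical interpretation is viewed as an HT-interpretation with two equal worlds.

*Proof.* The *code* of a tuple from $Q$ is the list of elements of $M$ that records the order and equalities between its members, their labels, and the colors between them. By (E), the set of codes of one-point extensions of a tuple is arithmetically definable from its code and $\nu$. A quantifier over $Q$ can therefore be replaced by quantifiers over $M$. By induction, every formula $\varphi(\mathbf q,\mathbf m)$ is equivalent to an arithmetical formula about the code of $\mathbf q$, $\mathbf m$ and $\nu$. This proves (a).

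If $\chi$ does not occur in $\varphi$, then colors can be omitted from codes, and the same arithmetical formula works for $\mathfrak G_0$. For (b), choose a tuple with the same order pattern and the same labels.

For (c), we assign a size to every definable set $P$ of tuples of $\mathfrak G$. Let $A$ be the set of parameters from $Q$ in a definition of $P$.

*Case 1:* some member of $P$ has a coordinate in $Q\setminus A$. By (E), its code over $A$ can be realized with the coordinates outside $A$ avoiding any given finite set. So infinitely many elements of $Q$ occur in members of $P$. Put $|P|=\infty$.

*Case 2:* all coordinates lie in $A\cup M$. By (a), numbering $A$ identifies $P$ with a set definable in $M$. Let $|P|$ be its cardinality as computed in $M$, or $\infty$ if it is unbounded.

The case depends only on whether infinitely many elements of $Q$ occur in $P$. Cardinality in $M$ is invariant under definable bijections. Hence $|P|$ does not depend on the definition of $P$.

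Properties (S1)–(S3) hold for cardinality in $M$. They extend to Case 1, because that case is preserved by passing to supersets and by deleting a tuple. The case distinction and the relation $|P|\ge n$ are definable uniformly in the parameters, so that (S4) follows from (a). ∎

For distinct $x,y\in Q^d$, let $j$ be the first position where they differ, and put

$$\chi_d(x,y)=(j-1)\nu+\chi(x_j,y_j).$$

The colors lie in $[1,d\nu]$. A monochromatic triangle for $\chi_d$ would give one for $\chi$ in position $j$. Hence, for any $V\subseteq Q^d$, the following extents satisfy $\tau^*T$:

$$
\begin{aligned}
v&=V,\qquad \mathit{colors}=\{d\nu\},\\
c&=\{(x,y,\chi_d(x,y)):x\ne y\text{ in }V\},\\
\mathit{try}&=\{(x,y,m):x\ne y\text{ in }V,\ \chi_d(x,y)\le m\le d\nu\}.
\end{aligned}\tag{9}
$$

### B.4 Proof of Theorem 2

Consider a standard HT-interpretation or a model that satisfies $\tau^*\Gamma_1$. By induction and the constraint on *bound*, for $n\ge0$ the atom $\mathit{bound}(n,x)$ is true there iff $x=r(n)$.

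(a) By Lemma 4, every standard HT-interpretation satisfying $\tau^*\Gamma_1$ satisfies constraint (2). Apply (H2).

(b) By Theorem 1, it suffices to consider one order. Place all symbols above the numerals and order them like $Q_0$. Let $\Sigma\subseteq\mathit{Std}$ be finite. By Lemma 5(b), the order $M+Q$ satisfies $\Sigma$ for a suitable interpretation of the constants.

Use the extents (9) with $d=1$ and $V=Q$. Let *bound* be the graph of $r$ in $M$, and let the other predicates be empty. By Lemmas 5(c) and 2(b), this interpretation has an expansion that satisfies *Ind*, $D_0$ and $D_1$. It satisfies $\tau^*\Gamma_1$. It violates (2), because $|Q|=\infty$. Thus no finite $\Sigma$ suffices for a proof of the equivalence.

(c) Suppose that a model satisfies $\tau^*\Gamma_1$ and violates the modified constraint. Then, in the there-world, $\mathit{colors}(u)$ holds for an integer $u$, and the extent $V$ of $v$ has size $n=r(|u|)$.

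By (S2) and (S3), the map $x\mapsto|V_{\ge x}|$ is an injection from $V$ to $[1,n]$. By (5), it takes the value $n$. If it takes a value $m+1\ge2$ at $x$, then $|V_{>x}|=m$, so by (5) it also takes the value $m$. By induction, it is a bijection. Its inverse contradicts Lemma 4. Apply (H1). ∎

### B.5 Orders without rays

Call an order *representable* if it is isomorphic to an order definable in $\mathfrak G_0$ on a subset of some $Q_0^d$. Finite orders are representable. So are finite sums of representable orders: use parameters from $Q_0$ to pad the tuples and to tag the summands.

Fix $k\ge1$. A $k$-type is *tame* if it is the type of a representable order. It is *diffuse* if it is the type of a countable sum of shuffles of orders of tame types. By (L1), a countable sum of orders of diffuse types has a diffuse type.

**Lemma 6.** *Every diffuse type is tame.*

*Proof.* Consider a sum over an order $I$ whose $i$-th summand is a shuffle of orders with the set of tame types $P_i$. By (L1) and (L4), we may assume that $I$ and the map $i\mapsto P_i$ are arithmetically definable. Represent each tame type $s$ by an order on a set $A_s\subseteq Q_0^d$, with a common $d$. Take the set of tuples $(q,\mathbf a)$ such that

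$$\ell(q)\text{ codes a pair }(i,s),\qquad i\in I,\quad s\in P_i,\quad \mathbf a\in A_s.$$

Order it first by $i$, then by $q$, then by $\mathbf a$. Since every label occurs densely, the part with index $i$ is the shuffle of the orders $A_s$ for $s\in P_i$. ∎

The next lemma is the main step. Its proof uses condensations in the manner of Läuchli and Leonard (1966). We control their number by the $\mathcal J$-classes of a finite monoid, a tool used in the algebraic study of countable words (Colcombet and Sreejith 2015; Carton, Colcombet and Puppis 2018).

**Lemma 7.** *A countable linear order $J$ without rays has a tame $k$-type.*

*Proof.* By assumption, every nonempty definable discrete subset of $J$ has both endpoints. Consequently, the union of two definable discrete subsets, one of which precedes the other apart from a possible common point, is discrete.

We also need the following observation.

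*Claim: If the types $e,e'$ of two shuffles are $\mathcal J$-equivalent, then $e=e'$.*

Both types are idempotent, so $e=ab$ and $e'=ba$ by (M3). Write $s^\omega$ and $s^{\omega^*}$ for the types of sums of copies of $s$ indexed by $\omega$ and by $\omega^*$. Then

$$e=(ab)^\omega=a(ba)^\omega=aba,\qquad e'=(ba)^{\omega^*}=(ab)^{\omega^*}a=aba,$$

which proves the claim.

Choose sets of $k$-types $\emptyset=W_0\subset W_1\subset\dots\subset W_n$ such that $W_n$ contains all types, each $W_i$ is closed under taking factors, and each $W_{i+1}\setminus W_i$ is a $\mathcal J$-class. A *hole* of a set $K\subseteq J$ is a maximal nonempty convex subset of $J$ disjoint from $K$. We construct definable sets $K_i\subseteq J$ such that

- **(i)** every hole of $K_i$ has a diffuse type;
- **(ii)** if the type of $[x,y]$ belongs to $W_i$, then $K_i\cap[x,y]$ is discrete.

Let $K_0=J$, and suppose that $K=K_i$ has been constructed.

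*Part 1: Classes.* For $x\le y$, write $x\sim y$ and $y\sim x$ if $K\cap[x,y]$ is discrete. By the remark on unions, this is a definable equivalence relation with convex classes. For every class $E$, the set $K\cap E$ is discrete. The same remark then shows that two classes cannot be adjacent, so the classes are densely ordered. Every hole of $K$ lies within a class.

Every class $E$ has a tame type. If $K\cap E=\emptyset$, then $E$ is a hole, and Lemma 6 applies. Otherwise, let $P$ be the set of $x\in K\cap E$ such that $E_{\le y}$ has a tame type for all $y\le x$ in $K\cap E$. This is a definable initial segment of $K\cap E$.

The parts of $E$ before $K\cap E$, after it, and between consecutive members of it are empty or holes. So $P$ contains the least element of $K\cap E$ and is closed under successors in $K\cap E$. Being discrete, $P$ has a greatest element, which must be the greatest element of $K\cap E$. It follows that $E$ has a tame type.

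If $i=n$, then by (ii) there is at most one class, and the lemma is proved. Assume $i<n$.

*Part 2: Zones.* A *zone* is a nonempty convex union of classes, with no first and no last class, in which the type of every closed interval belongs to $W_{i+1}$.

By (ii), a closed interval in a zone that meets two classes has its type in the $\mathcal J$-class $W_{i+1}\setminus W_i$. The same is true of any convex set that meets two classes and is bounded within a zone, since it contains one such interval and is contained in another.

The union of two intersecting zones is a zone. Indeed, their intersection contains inequivalent points $x'<y'$. An interval $[x,y]$ that lies in the union but in neither zone has $x<x'<y'<y$. Apply (M1) to the types of $[x,x')$, $[x',y']$ and $(y',y]$. Directed unions of zones are also zones. Hence the maximal zones partition the union of all zones.

That union is definable. A point $z$ belongs to it iff there are $x<z<y$, both inequivalent to $z$, such that the type of $[x,y]$ is in $W_{i+1}$.

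Every zone $Z$ has a diffuse type. To see this, choose an increasing sequence of classes, indexed by the integers, that is unbounded in $Z$ in both directions. Color all classes by their types. By (L3), between consecutive chosen classes there is a convex set $S_m$ that has the type of a shuffle of orders of tame types. Thus

$$Z=\sum_{m\in\mathbb Z}(S_m+P_m)$$

for some convex sets $P_m$, of types $p_m$.

The types of the sets $S_m$ are $\mathcal J$-equivalent, so by the claim they are all equal to one type $e$. The type $ep_me$ of $S_m+P_m+S_{m+1}$ lies in the same $\mathcal J$-class, so $ep_me=e$ by (M2). Replace each $S_m$ by two copies of itself, which preserves the type, and regroup the sum into blocks of types $ep_me$. We see that $Z$ has the type of a sum of orders of type $e$, which is diffuse.

*Part 3: The next set.* Let $K_{i+1}$ be $K$ without the points that lie in zones. Every hole of $K_{i+1}$ is a sum of maximal zones and of holes of $K$ disjoint from all zones. This gives (i).

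For (ii), let the type of $[x,y]$ belong to $W_{i+1}$. The classes strictly between those of $x$ and $y$, if any, form a zone. Within each class, $K_{i+1}$ either is empty or agrees with $K$. So $K_{i+1}\cap[x,y]$ is the union of at most two definable discrete sets, one preceding the other, and it is discrete. ∎

Call a countable order *$k$-tame* if all its open intervals have tame $k$-types. This includes the unbounded intervals and the order itself.

**Lemma 8.** *For every $k$ there is a finite set $\Theta_k$ of formulas such that a countable order is $k$-tame whenever no member of $\Theta_k$ defines a ray in it.*

*Proof.* A ray of an interval is a ray of the whole order. By Lemma 7, countable orders without rays are therefore $k$-tame. Being $k$-tame is expressed by a sentence. So is the condition that a given formula defines no ray for any parameters. Apply the Löwenheim–Skolem and compactness theorems. ∎

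**Lemma 9.** *Let $\Sigma\subseteq\mathit{Std}$ be finite, of quantifier rank at most $k$. Let $V$ be a $k$-tame symbolic interval, or let $V$ be the set of all symbols and both sides be $k$-tame. Then there is a regular interpretation of the built-in symbols, definable in $\mathfrak G$ with the integers $M$, that satisfies $\Sigma$ and in which the formula defining $V$ defines a subset of some $Q^d$.*

*Proof.* Let $C$ consist of the symbols that occur in $\Sigma$ or are endpoints of $V$. Replace the gaps of $C$ within $V$ by representable orders of the same $k$-types. Replace the other gaps by arithmetically definable orders of the same $k$-types. The result satisfies $\Sigma$ by (L5).

It is definable in $\mathfrak G_0$, with the finitely many pieces of $V$ placed in one set $Q_0^d$ and the other elements represented by tuples of integers. Transfer the definitions to $\mathfrak G$ by Lemma 5(b). Interpret the symbols outside $C$ arbitrarily. ∎

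### B.6 Proof of Theorem 3

By (S1) and (S3), the set counted in (3) has size 1 if $X$ is an integer, and size 0 otherwise. Thus (3) says that $v$ contains all non-integers. There are infinitely many symbols, so strong equivalence follows from Lemma 4 and (H2).

Suppose that a side has a ray. A sentence of *Std* says that its defining formula describes a nonempty discrete set of non-integers that lacks an endpoint. By Lemmas 3 and 4, every model that satisfies $\tau^*\Lambda_1$ satisfies (4). By (H1), the programs are provably equivalent.

Suppose that neither side has a ray, and let $\Sigma\subseteq\mathit{Std}$ be finite. By Lemma 8, we can apply Lemma 9 to the set of all symbols. Add the extents (9), let the other predicates be empty, and expand by Lemmas 5(c) and 2(b). The result satisfies $\Sigma$, *Ind*, $D_0$, $D_1$ and $\tau^*\Lambda_1$, and it violates (4). Hence the equivalence is not provable. ∎

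### B.7 Proof of Theorem 4

#### B.7.1 From (i) to (ii)

Assume that the order does not have uniform rays. In the rules below, comparisons with $\pm\infty$ are omitted.

*Case 1:* some infinite symbolic interval $(a,b)$ has no ray. Replace rule (3) in $\Lambda_1$ and $\Lambda_2$ by

$$v(X)\leftarrow a<X\land X<b.$$

The resulting programs have no aggregates. The argument of Appendix B.6, with $V=(a,b)$, shows that they are strongly equivalent but not provably equivalent.

*Case 2:* every infinite symbolic interval has a ray. By symmetry, we may assume that for some $a$ no finite set of formulas defines rays in all infinite symbolic intervals $(a,b)$. By Lemma 8, for every $k$ one of these intervals is $k$-tame.

The sequence $a=a_0,a_1,\dots$ of immediate successors must terminate. (The successor of $-\infty$ is the least term, if there is one.) Suppose that it does not, and consider an infinite symbolic interval $(a,b)$. If an element $x$ of it lies above all the $a_n$, then $(a,x]$ is not discrete. Otherwise $(a,x)$ would be an infinite discrete order with both endpoints, which has no ray. So the single formula "the elements up to $x$ form a discrete order" defines the ray $\{a_1,a_2,\dots\}$ in all these intervals, contrary to the choice of $a$.

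Let $a'$ be the last member of the sequence. Then $(a',y)$ is infinite for every term $y>a'$. Moreover, for every $k$ there is a symbol $y>a'$ such that $(a',y)$ is a $k$-tame symbolic interval. Let $\Pi_1$ be $T$ together with

$$v(X)\leftarrow w(Y)\land a'<X\land X<Y,$$

and let $\Pi_2$ be $\Pi_1$ together with

$$\leftarrow \mathit{colors}(U+0)\land w(Y)\land a'<Y.$$

These programs are strongly equivalent by Lemma 4 and (H2).

Given a finite $\Sigma\subseteq\mathit{Std}$ of quantifier rank at most $k$, choose $y$ as above and add the sentence $a'<y$ to $\Sigma$. Apply Lemma 9 to $V=(a',y)$. Use the extents (9) and $w=\{y\}$, and expand as before. The result satisfies $\Sigma$, *Ind*, $D_0$, $D_1$ and $\tau^*\Pi_1$, but not $\tau^*\Pi_2$.

#### B.7.2 From (ii) to (i)

Let $\Pi$ be a program and $R$ a rule, both without aggregates, such that every standard HT-interpretation satisfying $\tau^*\Pi$ satisfies $\tau^*R$. By (H1) and (H2), it suffices to derive a contradiction from a model $\mathfrak M$ that satisfies $\tau^*\Pi$ but not $\tau^*R$.

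For a rule $R'$ without aggregates, move the existential quantifiers out of the antecedent of $\tau^*R'$. This gives an equivalent sentence

$$\forall\mathbf Z(\theta_{R'}\to\kappa_{R'}).$$

Here $\kappa_{R'}$ is a propositional combination of atoms $p(\dots)$ whose arguments are variables. The formula $\theta_{R'}$ is built by $\land$ and $\lor$ from

- comparisons between variables or symbols,
- comparisons between integer terms, and
- equations between a variable and an integer term.

Take an assignment $s$ in $\mathfrak M$ that satisfies $\theta_R$ but not $\kappa_R$. Let $C$ be the set of symbols in $\Pi$ and $R$. Let $\mathbf y$ list the distinct values of $s$ that are neither integers nor denoted by members of $C$.

*Part 1: Standard counterparts of $\mathbf y$.* The elements $\mathbf y$ and the members of $C$ cut the remaining non-integers of $\mathfrak M$, on each side of the integers, into finitely many convex *parts*, some possibly empty. Call a part *wide* if it contains a set as in Lemma 3, or if no member of $C$ or $\mathbf y$ separates it from the integers.

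We choose symbols $\mathbf b$ that are positioned in the same way as $\mathbf y$ relative to each other, to $C$ and to the numerals, so that the following holds:

> (∗) For every gap $H$ of $C\cup\mathbf b$, the corresponding part of $\mathfrak M$ is wide, or is finite with as many elements as $H$.

Consider a gap $G$ of $C$, and the set $G^*$ defined by the same formula in $\mathfrak M$. Let $y_1<\dots<y_m$ be the members of $\mathbf y$ in $G^*$, and let $G_0,\dots,G_m$ be the resulting parts. If $G$ is finite, then *Std* names all elements of $G^*$, and we take $b_l$ to be the name of $y_l$.

Assume that $G$ is infinite. Then some part is wide. This is clear if $G$ is adjacent to the numerals. Otherwise $G$ is a symbolic interval and has a ray. By *Std*, so does $G^*$, and an initial or final segment of that ray that lacks an endpoint lies within one part. Let $G_i$ and $G_j$ be the first and the last wide parts.

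If $i>0$, then $G$ has a left endpoint $a\in C\cup\{-\infty\}$. In $\mathfrak M$, the interval $(a,y_i)$ has at least $i-1$ elements. No member of $\Delta_a$ defines a ray in it, since none of $G_0,\dots,G_{i-1}$ is wide. Because *Std* is complete, some $y\in G$ has these two properties in the standard structure. By the choice of $\Delta_a$, the interval $(a,y)$ is finite. Hence $G$ has an initial segment with exactly $i$ elements, which we take as $b_1,\dots,b_i$. Symmetrically, take $b_{j+1},\dots,b_m$ to be a final segment of $G$.

The gap $G$ has arbitrarily large finite convex subsets. Otherwise, by (L6) and the remark after it, $G$ would contain an infinite symbolic interval without rays. So we can take $b_{i+1},\dots,b_j$ to be consecutive elements of $G$ between the two segments. The only gaps left within $G$ correspond to $G_i$ and $G_j$. This proves (∗).

*Part 2: An arithmetical sentence.* For a natural number $N$, let $F_N$ be the finite order that consists of the integers in $[-N,N]$, the members of $C\cup\mathbf b$, and $\min(N,\operatorname{card}H)$ non-integer points in place of each gap $H$ of $C\cup\mathbf b$. This order is computable from $N$. Under an assignment in $F_N$, the formulas $\theta_{R'}$ are evaluated using ordinary integer arithmetic.

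For a tuple $\mathbf n$ of integers, let $s_{\mathbf n}$ be the assignment obtained from $s$ by putting $\mathbf b$ in place of $\mathbf y$ and $\mathbf n$ in place of the integer values. Consider the following statement.

> (†) For every $\mathbf n$ such that $s_{\mathbf n}$ satisfies $\theta_R$, there is an $N$ with $\mathbf n$ in $[-N,N]$ that has the following property. Consider any pair of worlds for the predicates of $\Pi$ and $R$ over $F_N$. If, for all $R'\in\Pi$, it satisfies $\kappa_{R'}$ under every assignment in $F_N$ that satisfies $\theta_{R'}$, then it satisfies $\kappa_R$ under $s_{\mathbf n}$.

This statement is true. By the assumption on $\Pi$ and $R$, the ground instances of the formulas $\kappa_{R'}$ for which $\theta_{R'}$ holds entail the given instance of $\kappa_R$ in the propositional logic of here-and-there. By compactness, finitely many of them suffice. The terms used in their assignments lie in a copy of $F_N$ for all large $N$.

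Statement (†) can be written as an arithmetical sentence, so it holds in $M$.

*Part 3: The contradiction.* Apply (†) in $M$ to the integer values $\mathbf n$ of $s$. Its hypothesis holds, because $\mathbf b$ and $\mathbf y$ consist of non-integers in the same positions. We obtain an $N\in M$.

There is a definable strictly increasing map $f$ from $F_N$ to $\mathfrak M$ that fixes $C$ and $[-N,N]$ and sends $\mathbf b$ to $\mathbf y$. On the points that replace a gap $H$, it is defined using (∗):

- if the corresponding part is finite with as many elements as $H$, use its elements;
- if it contains a set as in Lemma 3, use that lemma;
- otherwise it is adjacent to the integers, and we use the integers immediately beyond $[-N,N]$ on that side.

Composition with $f$ preserves the truth of each of the three kinds of atomic formulas in $\theta_{R'}$. Since $\theta_{R'}$ is built by $\land$ and $\lor$, its truth is preserved as well.

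Pull back both worlds of $\mathfrak M$ along $f$. The resulting relations are bounded and definable, so they are coded in $M$ by Lemma 1. They satisfy the premise of the property in (†), because $\mathfrak M$ satisfies $\tau^*\Pi$. They do not satisfy its conclusion, because $f\circ s_{\mathbf n}=s$. This contradicts the choice of $N$. ∎
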